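\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\As}{\mathsf{A}}

\begin{document}
\title{Stochastic Linear Periodic Event-Triggered Control in Unrestricted Dimension: Universal Sampling Behaviour and PSPACE-Hard Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

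\begin{abstract}
Finite abstractions give guaranteed bounds on how often a stochastic linear periodic event-triggered control (PETC) system samples, but they scale badly with the dimension. We show that, in the worst case, this difficulty belongs to the systems and not to the method. We consider stable linear loops with additive Gaussian noise, Lebesgue sampling in the maximum or Euclidean norm, and interevent times in $\{1,\dots,k\}$, $k\ge2$. The numbers of states and inputs are unrestricted. First, the stationary interevent-time processes of such loops have as their closure, in Ornstein's $\bar d$-distance, exactly the Bernoulli processes on $\{1,\dots,k\}$. Second, for every fixed small $\delta>0$, deciding whether the average interevent time is at most $1+\delta$ or at least $k-\delta$ is PSPACE-complete for loops whose gains, inverse noise level and stability gain are polynomially bounded. Third, there are $n$-dimensional loops for which every Markov chain that reproduces the law of $n$ consecutive interevent times within total variation $1/8$ has at least $2^{n^{1/4}}$ states. All three results come from one construction, in which the sample-and-hold device performs logic on its own past triggering decisions.
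\end{abstract}

\section{Introduction}
Event-triggered control (ETC) saves communication by sampling only when a triggering condition holds \cite{astrom,heemels}. The size of the saving, and the traffic that the network has to carry, are determined by the sequence of interevent times. Two questions about this sequence underlie the work on ETC's sampling behaviour: what can it look like, and can its statistics be computed efficiently?

Analytic answers exist for special systems, such as planar ones \cite{postoyan,rajan} and stochastic ones under deadbeat control \cite{demirel}. For deterministic linear loops, \cite{chaos} shows that the traffic can be chaotic, and \cite{chen} characterizes the feasible transitions between interevent times for a class of symmetric systems. These works do not describe the set of all traffic processes that a class of loops can generate.

Computational answers rely on finite abstractions \cite{kolarijani,saist}. Delimpaltadakis, Laurenti and Mazo \cite{dlm21,dlm24} brought them to stochastic linear periodic ETC (PETC). They bound expected rewards over the sampling behaviour, such as discounted sums and finite-horizon averages of interevent times, by means of interval Markov chains (IMCs). Their construction partitions the state space, so its size is exponential in the dimension. Lower bounds on abstraction size are known for approximating the state trajectories of deterministic systems \cite{infotheory}. They leave open whether the much coarser information in the interevent times is easier to obtain. There was reason to hope so: the plant is linear, the noise is Gaussian and smooths the dynamics, and the only nonlinear operation is one binary decision per period.

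We show that this hope fails for the model of \cite{dlm21}, restricted to stable loops. Let $k\geq 2$ be the maximal interevent time, and let the numbers of states and inputs be unrestricted. Our contributions are the following.
\begin{itemize}
\item \emph{Universality} (Theorem \ref{thm_univ}). Every stationary process on $\{1,\dots,k\}$ is a limit of traffic processes, in finite-dimensional distributions and entropy rate. In the stronger $\bar d$-distance, the limits are exactly the Bernoulli processes.
\item \emph{Complexity} (Theorem \ref{thm_pspace}). The average interevent time trivially lies in $[1,k]$. For polynomially conditioned loops, telling whether it is near $1$ or near $k$ is PSPACE-complete. The discounted problem of \cite{dlm21} is PSPACE-hard too, when the discount factor is given in binary.
\item \emph{Abstraction size} (Theorem \ref{thm_size}). Without any complexity assumption, some $n$-dimensional loops admit no accurate Markov model of their traffic with fewer than $2^{n^{1/4}}$ states.
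\end{itemize}

The closest results on noisy dynamics are those of Braverman, Grigo, Rojas and Schneider \cite{bgr,brs}. They determine the space needed to compute invariant measures of noisy maps, and our upper bound is in their spirit. Their lower bound encodes a computation in a freely designed nonlinear map. Hardness for noise-free elementary hybrid systems goes back at least to \cite{blondel}, and writing a circuit evaluation along the history of a single autoregressive threshold unit appears in \cite{joshi}. In our setting the nonlinearity is prescribed, there is no constant input, and the answer must persist in the stationary regime of a noisy system. The new step is Proposition \ref{prop_main}, which turns the zero-order hold into a multiplier and powers the computation by the noise itself. We also use the fact that the norm of many independent Gaussian coordinates is nearly constant, whose effect on triggering was studied in \cite{meister}.

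\section{Preliminaries}
\subsection{Notation}
We write $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, $\|\cdot\|$ for the spectral norm, and $\one$ for the all-ones vector. Total variation distance is denoted by $\TV$. The symbol $\poly(\cdot)$ stands for a polynomial bound that may change between occurrences.

\subsection{Bernoulli Processes}
All processes in this subsection are stationary and take values in a finite set. The distance $\bar d(\mu,\mu')$ is the minimum of $\pr(\tau_0\neq\tau_0')$ over stationary couplings of $\tau\sim\mu$ and $\tau'\sim\mu'$. It is the smallest fraction of symbols that must be changed to turn one process into the other. A process is \emph{Bernoulli} if it is a measurable, shift-commuting function of an i.i.d.\ sequence. Examples are the label sequences of irreducible aperiodic finite Markov chains. We use three classical facts; see \cite{ornstein} and \cite[Ch.~IV]{shields}.
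\begin{itemize}
\item[(B1)] Absolutely regular ($\beta$-mixing) processes are Bernoulli.
\item[(B2)] The set of Bernoulli processes is closed in $\bar d$.
\item[(B3)] If ergodic processes converge to a Bernoulli process in finite-dimensional distributions and in entropy rate, then they converge to it in $\bar d$.
\end{itemize}

\subsection{Stochastic Linear PETC Systems}
Following \cite{dlm21}, a \emph{loop} is a system with state $\zeta(t)\in\real^n$ of the form
\begin{align}
d\zeta(t)&=A\zeta(t)\,dt+BK\zeta(t_i)\,dt+B_w\,dW(t),\qquad t\in[t_i,t_{i+1}),\label{sde}\\
t_{i+1}-t_i&=\min\big\{s\in\{1,\dots,k\}:\ s=k\ \text{ or }\ |\zeta(t_i+s)-\zeta(t_i)|_\star>\epsilon\big\},\label{trig}
\end{align}
where $t_0=0$, $W$ is a standard Wiener process and $\epsilon>0$. We fix $k\ge2$ and $\star\in\{2,\infty\}$ throughout. The choice $\star=\infty$ is that of \cite{dlm21}, and $\star=2$ is the Euclidean form of Lebesgue sampling \cite{astrom}.

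Put $\tau_i=t_{i+1}-t_i$ and $X_i=\zeta(t_i)$. For integer $t\ge0$, put $x_t=\zeta(t)$, let $e_t\in\{0,1\}$ indicate an event at $t$, and let $\ell(t)$ be the last event time not exceeding $t$. A \emph{timeout} occurs at $t$ if $t-\ell(t-1)=k$. Then
\begin{equation}\label{disc}
x_{t+1}=Fx_t+Gx_{\ell(t)}+w_{t+1},\qquad |x_t-x_{\ell(t)}|_\star\le\epsilon,
\end{equation}
where $F=\exp(A)$, $G=\int_0^1\exp(As)\,ds\,BK$, and the $w_t$ are i.i.d.\ centred Gaussians with covariance $\Sigma=\int_0^1\exp(As)B_wB_w^\top\exp(A^\top s)\,ds$. Let $M=F+G$.

\begin{assumption}\label{assum}
The pair $(A,B_w)$ is controllable, so that $\Sigma\succ0$, and $M$ is Schur.
\end{assumption}
The second condition says that the controller stabilizes the plant when it samples at every period.

\begin{definition}
Let $\Lambda\ge2$. A loop is \emph{$\Lambda$-conditioned} if it satisfies Assumption \ref{assum} and each of
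\[
n,\ k,\ \epsilon,\ \|A\|,\ \|B\|,\ \|K\|,\ \|B_w\|,\ \|F\|,\ \|\Sigma\|,\ \|\Sigma^{-1}\|,\ \textstyle\sum_{j\ge0}\|M^j\|
\]
is at most $\Lambda$.
\end{definition}
Every loop satisfying Assumption \ref{assum} is $\Lambda$-conditioned for some $\Lambda$. We give $\Lambda$ to algorithms in unary. Hardness therefore cannot come from exponentially large gains, exponentially small noise or exponentially small stability margins.

\section{Problem Formulation}
Stable loops have a well-defined long-run sampling behaviour.

\begin{lemma}\label{lem_erg}
For a $\Lambda$-conditioned loop, the Markov chain $(X_i)$ has a unique invariant law $\pi$ and converges to it in total variation from every initial law. If $X_0=0$, then $\sup_t\E|x_t|_2\le\poly(\Lambda)$ and
\[
\TV(\mathrm{Law}(X_i),\pi)\le(2+\Lambda)\big(1-2^{-\poly(\Lambda)}\big)^i .
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The \emph{traffic} of the loop is the stationary process $(\tau_i)$ obtained from $X_0\sim\pi$. Its mean $\bar\tau\in[1,k]$ is the \emph{average interevent time}. The traffic is absolutely regular, because its mixing coefficient at lag $i$ is at most $\int\TV(\mathrm{Law}(X_i\mid X_0=x),\pi)\,\pi(dx)$. In particular it is ergodic. By convergence in total variation, the ergodic theorem holds from every initial law. Thus long-run frequencies of finite patterns equal their probabilities under the traffic, and
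\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\E e_t\longrightarrow\frac1{\bar\tau}.
\end{equation}

\begin{problem}
For loops satisfying Assumption \ref{assum}, determine which processes can be approximated by the traffic, how hard it is to compute non-trivial bounds on $\bar\tau$, and whether the traffic always has a small Markov model.
\end{problem}

The next lemma lets us pass between real and rational data, and gives the upper bound on complexity.

\begin{lemma}\label{lem_prec}
Consider a $\Lambda$-conditioned loop and an integer $q\ge1$.
\begin{enumerate}
\item If each of $A,B,K,B_w,\epsilon$ is changed by at most $2^{-\poly(\Lambda,q)}$, for a suitable polynomial, then the new loop is $2\Lambda$-conditioned and $\bar\tau$ changes by at most $2^{-q}$.
\item If the data are rational, then $\bar\tau$ can be computed within $2^{-q}$ in space polynomial in their length, $\Lambda$ and $q$.
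\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Programming the Sampling Behaviour}
Our results rest on the following proposition, proved in Section \ref{sec_constr}. It says that the quantity tested in \eqref{trig} can be made to depend on past events in a prescribed way. The signal has $m$ coordinates of unit variance, while the error has a Euclidean norm that does not grow with $m$.

\begin{proposition}\label{prop_main}
For all $D,C\ge1$ there is a constant $c_0=c_0(k,D,C)\geq1$ with the following property. Let $L,J,m,q$ be positive integers and $\nu\ge0$. Let $\Gamma_1,\dots,\Gamma_J$ be multilinear polynomials in $L$ variables, each of degree at most $D$, with at most $N_\Gamma$ monomials, and with coefficients whose absolute values sum to at most $C$. Then there are matrices $A,B,K,B_w$ and an initial law such that, for every $\epsilon>0$:
\begin{enumerate}
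\item The loop is $\Lambda$-conditioned with $\Lambda=\poly(L,J,m,q,\nu,\epsilon)$, and $n=O(JN_\Gamma mL\log(J+m+q))$. The matrix $A$ is Hurwitz and $B_w$ is invertible, also after perturbations of norm $1/\Lambda$. If $\nu=0$ and the coefficients are integers, the matrices can be computed to any number of bits in polynomial time.
\item There are a scalar component $Z$ of $W$ and stationary Gaussian sequences $\xi^1,\dots,\xi^J$ independent of $Z$, with $\xi^j_t\sim\mathcal N(0,I_m)$, such that for $t>L$ the vector $x_t-x_{\ell(t-1)}$ consists of a block $\Delta^0_t$ and the $J$ blocks
\begin{equation}\label{blocks}
\Gamma_j(e_{t-1},\dots,e_{t-L})\,\xi^j_{\ell(t-L-1)}+\nu\,(Z_t-Z_{\ell(t-1)})\one+\Delta^j_t\in\real^m,
\end{equation}
where $\pr\big(\max_{0\le j\le J}|\Delta^j_t|_2>c_0\big)\le2^{-q}$.
\end{enumerate}
The polynomial bounds and implied constants depend only on $k,D,C$.
\end{proposition}

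\subsection{Universality}
\begin{theorem}\label{thm_univ}
Let $\mu$ be a stationary process on $\{1,\dots,k\}$.
\begin{enumerate}
\item There are loops satisfying Assumption \ref{assum}, with $A$ Hurwitz, whose traffics converge to $\mu$ in finite-dimensional distributions and in entropy rate.
\item The process $\mu$ is a $\bar d$-limit of traffics of loops satisfying Assumption \ref{assum} if and only if it is Bernoulli.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 2 follows from item 1 and (B3) in one direction, and from (B1) and (B2) in the other.

For item 1, mix the $(r+1)$-dimensional marginal of $\mu$ with the uniform one, giving the latter weight $\alpha>0$. Consider the stationary Markov chain of order $r$ with this marginal. As $\alpha\to0$ and then $r\to\infty$, these chains converge to $\mu$ in the required sense. So we may assume that $\mu$ is a chain of order $r\geq1$ with transition probabilities $p(s|\omega)>0$, $\omega\in\{1,\dots,k\}^r$.

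\emph{Barriers.} For each $\omega$ choose $\theta(\omega,1),\dots,\theta(\omega,k-1)\in(0,\infty)$ so that
\begin{equation}\label{passage}
\min\{s:\ s=k\ \text{ or }\ |Z_s|>\theta(\omega,s)\}
\end{equation}
has law $p(\cdot|\omega)$. This can be done for one $s$ at a time. Indeed, the probability of stopping at $s<k$ moves continuously from $\sum_{s'\ge s}p(s'|\omega)$ to $0$ as $\theta(\omega,s)$ moves from $0$ to $\infty$. Let $\bar\theta$ be the largest barrier.

\emph{The loop.} For $m\ge2$ and $\gamma\geq0$ set
\[
\begin{array}{llll}
R=\sqrt{2\ln m},&\nu=R,&\Psi(\gamma,z)=\gamma+|z|&\text{if }\star=\infty,\\[2pt]
R=\sqrt m,&\nu=1,&\Psi(\gamma,z)=\sqrt{\gamma^2+z^2}&\text{if }\star=2.
\end{array}
\]
For $\xi\sim\mathcal N(0,I_m)$ and fixed $\gamma,z$, as $m\to\infty$,
\begin{equation}\label{conc}
R^{-1}|\gamma\xi+\nu z\one|_\star\to\Psi(\gamma,z)\quad\text{in probability}.
\end{equation}
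For $\star=2$ this is the law of large numbers. For $\star=\infty$ it holds because the largest and smallest entries of $\xi/R$ tend to $1$ and $-1$.

Let $L=(r+1)k$. The bits $e_{t-1},\dots,e_{t-L}$ determine the elapsed time $s=t-\ell(t-1)$ and the word $\omega$ of the last $r$ completed interevent times. When $s<k$, define $\Gamma_1$ at these bits as the number $\gamma\ge0$ with $\Psi(\gamma,\theta(\omega,s))=\bar\theta$. Put $\Gamma_1=0$ at all other points of $\{0,1\}^L$, and write $\Gamma_1$ as a multilinear polynomial. Apply Proposition \ref{prop_main} with $J=1$, $q=m$ and $\epsilon=\bar\theta R$. Since $\Gamma_1$ does not depend on $m$, neither does $c_0$.

Let $e^*_t$ indicate that $s=k$ or $|Z_t-Z_{t-s}|>\theta(\omega,s)$. For $s<k$, this inequality is equivalent to $\Psi(\Gamma_1,Z_t-Z_{t-s})>\bar\theta$. The value of $\Gamma_1$ and the two random lags in \eqref{blocks} range over a finite set that does not depend on $m$. For each fixed choice of them, \eqref{conc} applies, and the limit has no atom at $\bar\theta$. Since $c_0/R\to0$, a union bound and stationarity give
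\[
\delta_m:=\sup_{t>L}\pr(e_t\neq e_t^*)\longrightarrow0 .
\]

\emph{The traffic.} For $i\ge L$, let $\omega_i=(\tau_{i-r},\dots,\tau_{i-1})$. Define $\tau_i^*$ by \eqref{passage}, with $\omega=\omega_i$ and with $Z_{t_i+s}-Z_{t_i}$ in place of $Z_s$. By the strong Markov property, $\tau_i^*$ has law $p(\cdot|\omega_i)$ given the past up to $t_i$. If $\tau_i\ne\tau_i^*$, then $e_t\neq e^*_t$ at the time $t=t_i+\min(\tau_i,\tau_i^*)\in(t_i,t_{i+1}]$. As $t_I\le kI$, we obtain
\[
\sum_{L\le i<I}\E\,\TV\big(\mathrm{Law}(\tau_i\mid X_i),p(\cdot|\omega_i)\big)\le\sum_{L\le i<I}\pr(\tau_i\ne\tau_i^*)\le kI\delta_m .
\]
By Lemma \ref{lem_erg}, the terms on the left converge to their stationary value, which is therefore at most $k\delta_m$. By convexity of $\TV$, the traffic satisfies
\[
\E\,\TV\big(\mathrm{Law}(\tau_0\mid\tau_{-1},\tau_{-2},\dots),p(\cdot|\omega_0)\big)\le k\delta_m .
\]
Hence every weak limit point of the traffics, as $m\to\infty$, is a stationary chain with transitions $p$, and so equals $\mu$. The entropy rate is the expected entropy of the conditional law in the last display. It converges because entropy is uniformly continuous on the simplex.
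\end{proof}

\subsection{Complexity of the Average Interevent Time}
A \emph{rule} is a list of $J$ \emph{terms}, each a conjunction of at most $D$ literals in $e_{t-1},\dots,e_{t-L}$. A time $t$ is \emph{regular} for the rule if
\[
e_t=1\iff\text{a timeout occurs at $t$, or some term is true at $t$.}
\]

\begin{corollary}[to Proposition \ref{prop_main}]\label{cor_rule}
Fix $D$. For every rule and every $q$, there are a loop and an initial law for which each $t>L$ is regular with probability at least $1-2^{-q}$. The loop has the properties in item 1 of Proposition \ref{prop_main}, with $\Lambda=\poly(L,J,q)$ and $n=O(J(J+q)L\log(J+q))$.
\end{corollary}
\begin{proof}
Let $\Gamma_j$ be the indicator of the $j$-th term, so that $C,N_\Gamma\le2^D$. Apply the proposition with $\nu=0$ and $q+1$ in place of $q$. Take $\epsilon=c_0$ if $\star=\infty$, and $\epsilon=c_0\sqrt{J+1}$ if $\star=2$.

Suppose that all $|\Delta^j_t|_2\le c_0$. If no term is true, the threshold is not exceeded. If term $j$ is true, it is exceeded whenever $|\xi^j_{\ell(t-L-1)}|_\star>2\epsilon$. For $\xi\sim\mathcal N(0,I_m)$,
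\[
\pr(|\xi|_\infty\le2c_0)=\pr(|\xi_1|\le 2c_0)^m,\qquad \pr(|\xi|_2\le2\epsilon)\le\exp(4\epsilon^2)\,3^{-m/2},
\]
where the second bound uses $\E\exp(-|\xi|_2^2)=3^{-m/2}$. Take a union bound over the $J$ terms and the $k$ possible values of $\ell(t-L-1)$. It is at most $2^{-q-1}$ when $m$ is a large enough constant multiple of $J+q$.
\end{proof}

Irregular times occur sooner or later, so a rule must be able to resume its computation from an arbitrary history. We achieve this by making the traffic synchronize itself.

Let $b=Qk$ with an integer $Q\ge2$. A \emph{marker} ends at $t$ if $(e_{t-b},\dots,e_t)=1(0^{k-1}1)^Q$. A marker contains no two consecutive ones. Let $\Phi:\{0,1\}^S\to\{0,1\}^S$ be computed by $N\ge b$ NAND gates, numbered $0,\dots,N-1$ in topological order, with $S$ of them designated as outputs. Call the first bit of a vector in $\{0,1\}^S$ its \emph{flag}, and put $T_0=(N+1)b+1$.

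\begin{lemma}\label{lem_frames}
One can construct in polynomial time a rule with $D=b+2$, $L=2T_0$ and $J\le2T_0$ that has the following property. Suppose that all times in $(t_*,t_*+T]$ are regular, where $t_*\geq L$ and $T\ge2T_0$. Then a marker ends at some $\hat t\in[t_*,t_*+2T_0]$, and from then on markers end exactly at the times $\hat t+iT_0$ of the interval.

Call $(\hat t+(i-1)T_0,\hat t+iT_0]$ \emph{frame} $i$. The bits $e_t$ at certain fixed positions of frame $i$ form a vector $\sigma_i\in\{0,1\}^S$. For every complete frame $i\ge2$:
\begin{enumerate}
\item $\sigma_i=\Phi(\sigma_{i-1})$.
\item The fraction of events in the frame is at least $1-3/b$ if the flag of $\sigma_{i-1}$ is $0$, and at most $1/k+3/b$ if it is $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gate $a$ is stored at offset $ab+2$ of a frame. An input of the circuit is read from the corresponding output gate of the previous frame. For each offset $j\in\{1,\dots,Nb+1\}$, the rule demands an event at $t$ if a marker ends at $t-j$ and:
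\begin{itemize}
\item[(i)] $j\equiv0$ or $1\pmod b$; or
\item[(ii)] $j=ab+2$, and one of the two bits storing the arguments of gate $a$ is $0$; or
\item[(iii)] $j$ is of neither form, and the bit storing the flag of the previous frame is $0$.
\end{itemize}
Here positions are calculated as if the current frame began just after $t-j$ and the previous one $T_0$ steps earlier. All bits involved are thus at fixed lags in $\{1,\dots,2T_0\}$. Each offset needs at most two terms, each with at most $b+2$ literals.

Suppose that no marker ends in $[t_*,t_*+T_0+k]$. Then no term is true from time $t_*+Nb+1$ to the end of this range, and only timeouts occur. The first of them occurs by $t_*+Nb+k$, and $b$ steps later a marker ends. This is a contradiction, so $\hat t$ exists.

By (i), both $\hat t+ab$ and $\hat t+ab+1$ are event times for $a=0,\dots,N$, whatever the other terms do. Every window $[t-b,t]$ with $\hat t<t<\hat t+T_0$ contains one of these pairs, so no marker ends at such a $t$. Consequently no term is true at the times $\hat t+Nb+2,\dots,\hat t+T_0$. The event at $\hat t+Nb+1$ is then followed by $Q$ timeouts, and a marker ends at $\hat t+T_0$. The argument repeats.

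In a frame $i\ge2$, the only marker that can make a term true is the one immediately preceding the frame. No timeout occurs at offset $ab+2$, since offset $ab+1$ is an event and $k\geq2$. By (ii), the bit at this offset is the NAND of its arguments, which proves item 1.

If the previous flag is $0$, all offsets up to $Nb$ other than the gate positions are events. Their fraction is $N(b-1)/T_0\ge1-3/b$, because $N\ge b$. If the flag is $1$, terms cause at most $3N+1\le3T_0/b$ events, and there are at most $T_0/k$ timeouts.
\end{proof}

\begin{theorem}\label{thm_pspace}
Fix $0<\delta<(k-1)/2$. The input consists of rational $A,B,K,B_w,\epsilon$ and an integer $\Lambda$ in unary, with the promise that the loop is $\Lambda$-conditioned.
\begin{enumerate}
\item Distinguishing $\bar\tau\le1+\delta$ from $\bar\tau\ge k-\delta$ is PSPACE-complete under polynomial-time many-one reductions. It remains hard when $A$ is Hurwitz and $B_w$ is invertible.
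\item The problem remains PSPACE-hard if $\bar\tau$ is replaced by $(1-\gamma)\,\E\sum_{i\ge0}\gamma^i\tau_i$, where $\zeta(0)=0$ and $\gamma\in(0,1)$ is an additional input given in binary.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership in PSPACE is item 2 of Lemma \ref{lem_prec}. For hardness, take a polynomial-space Turing machine and an input word. Encode configurations with polynomially many bits $s$, so that the machine halts in fewer than $2^s$ steps and then keeps its configuration.

Let $\Phi$ act on a flag, a counter modulo $2^s$ and a configuration. It always increments the counter. If the counter was $0$, it sets the flag to $1$ when the configuration is accepting and to $0$ otherwise, and it loads the initial configuration. If the counter was not $0$, it keeps the flag and performs one machine step, acting arbitrarily on invalid encodings. This map has a polynomial-size NAND circuit, which we pad to at least $b$ gates. From any starting vector, after $2^{s+1}$ iterations the flag equals the machine's answer and never changes again.

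Apply Lemma \ref{lem_frames}, and let $T=b(2^{s+1}+4)T_0$. Consider an interval of $T$ regular times. All but at most $(2^{s+1}+4)T_0=T/b$ of them lie in complete frames $i\geq2^{s+1}+2$, for which the previous flag is correct. So the fraction of events in the interval is at least $1-4/b$ if the machine rejects, and at most $1/k+4/b$ if it accepts.

Apply Corollary \ref{cor_rule} with $q=\lceil\log_2(bT)\rceil$, which is polynomial. Any interval of length $T$ after time $L$ is entirely regular with probability at least $1-1/b$. By \eqref{rate},
\[
1/\bar\tau\ge1-5/b\quad\text{if the machine rejects},\qquad 1/\bar\tau\le1/k+5/b\quad\text{if it accepts}.
\]
Fix $Q$, depending only on $k$ and $\delta$, so that these bounds give $\bar\tau\le1+\delta/3$ and $\bar\tau\ge k-\delta/3$, respectively. Then $D$ is a constant, so the loop has polynomial size and conditioning. By item 1 of Lemma \ref{lem_prec}, rounding its data to polynomially many bits changes $\bar\tau$ by at most $\delta/3$. This proves item 1.

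By Lemma \ref{lem_erg}, the discounted quantity differs from $\bar\tau$ by at most
\[
k(1-\gamma)\sum_{i\geq0}\TV(\mathrm{Law}(X_i),\pi)\le(1-\gamma)2^{\poly(\Lambda)}.
\]
A choice $\gamma=1-2^{-\poly(\Lambda)}$ makes this at most $\delta/3$, which proves item 2.
\end{proof}

\begin{remark}
The theorem applies to every method of analysis. On this class of loops, no polynomial-time simulation can estimate $\bar\tau$ within a factor $k-\delta$ times narrower than its trivial range allows, in the sense of separating the two cases of the theorem, unless $\mathrm{BPP}=\mathrm{PSPACE}$. Nor can either case always be proved by a polynomial-size, efficiently checkable certificate, unless $\mathrm{NP}=\mathrm{PSPACE}$.
\end{remark}

\subsection{Size of Markov Abstractions}
The next bound needs no complexity assumption and does not require the model to come from a partition of the state space.

\begin{theorem}\label{thm_size}
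There are $\poly(n)$-conditioned loops of arbitrarily large dimension $n$ with the following property. Consider a finite Markov chain whose states are labelled by $\{1,\dots,k\}$. If the law of its first $n$ labels is within total variation $1/8$ of the law of $n$ consecutive interevent times of the traffic, then it has at least $2^{n^{1/4}}$ states.
\end{theorem}
\begin{proof}
Let $\Phi$ increment an $s$-bit counter, so that $N=O(s)$, and take $Q=2$. Let $T=c\,2^sT_0$, with a large integer constant $c$. Apply Lemma \ref{lem_frames} and Corollary \ref{cor_rule} with $q=\lceil\log_2(cT)\rceil$. Then $J,L,q=O(s)$, so $n=O(s^3\log s)$. The construction has at least $L$ state coordinates per term, so $n\ge8T_0$.

Split $8T_0$ consecutive interevent times into two halves, which meet at an event time $t$. When the surrounding times are covered by Lemma \ref{lem_frames}, each half displays a complete frame together with both its markers. Either half then determines the counter of the frame containing $t$, since the counter advances by one per frame. Let $U$ and $V$ be the values obtained in this way from the first and second half. Define them arbitrarily when decoding fails.

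An interval of length $T$ is entirely regular with probability at least $1-1/c$. In a regular interval, $U$ and $V$ both equal the counter at all but $O(kT_0)$ event times. Each counter value occupies at most $c$ complete frames, hence at most $cT_0=2^{-s}T$ times. Frequencies among events are at most $k$ times the corresponding frequencies among all times. So, for $c$ large, the traffic satisfies
\[
\pr(U\ne V)\le\tfrac18,\qquad\pr(V\in\mathcal V)\le k|\mathcal V|2^{-s}+\tfrac18\quad\text{for every set }\mathcal V.
\]

Let $\pr'$ be the law of the Markov chain, and let $Y$ be its last state in the first half. Given $Y$, the variables $U$ and $V$ are independent. Let $v(y)$ be the most likely value of $V$ given $Y=y$, and let $\mathcal V$ be the range of $v$. Then
\[
\tfrac34\le\pr'(U=V)\le\pr'(V=v(Y))\le\pr'(V\in\mathcal V)\le k|\mathcal V|2^{-s}+\tfrac14 .
\]
The chain therefore has at least $|\mathcal V|\ge2^s/(2k)$ states. This exceeds $2^{n^{1/4}}$ for large $s$.
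\end{proof}

\begin{remark}
The same bound holds for a labelled IMC all of whose adversaries achieve this accuracy, since a memoryless adversary turns it into a Markov chain on the same states.
\end{remark}

\section{Constructing the Loop}\label{sec_constr}
In this section we prove Proposition \ref{prop_main}. The idea is as follows. If a signal $v$ is sampled at events and held as $u$, then
\[
u_t-u_{t-1}=e_t\,(v_t-u_{t-1}).
\]
Thus the feedback $v_t=u_{t-1}+g_t$ makes the hold multiply $g_t$ by $e_t$. Delays between such multipliers produce monomials in past events. This feedback is only marginally stable, so we add a small leak. The leak introduces an error that is correlated with the events, and the main task is to bound it uniformly over all event sequences.

Set
\begin{gather*}
p=q+\lceil\log_2(J+1)\rceil,\qquad \eta=\frac1{p+m^2},\qquad H=L+1,\\
\rho=\exp(-1/H),\qquad\sigma=(pHm)^{-1/2},\qquad\lambda=\frac1{pm(1+\nu^2)}.
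\end{gather*}

\subsection{Delays and Multipliers}
A \emph{channel} is an $\real^m$-valued block of the control input. It has the form $u_t=v_{\ell(t)}$, where $v_t$ is a linear function of the state at time $t$. We set channel signals to zero for $t<0$.

\emph{Delays.} Let $P\ge H$ be an odd integer, chosen below. Let $\Pi$ be the cyclic shift on $\real^P$, which sends each basis vector $\mathbf e_j$ to $\mathbf e_{j+1\bmod P}$. As $P$ is odd, $\Pi=\exp(\Omega)$ for a real skew-symmetric $\Omega$ with $\|\Omega\|<\pi$. Define
\[
\mathbf b=\Big(\int_0^1\exp\big((\Omega-I/H)s\big)\,ds\Big)^{-1}\mathbf e_0 .
\]
The matrix being inverted is normal. Its eigenvalues have modulus at least $\exp(-1)\int_0^1\cos(\pi(s-\frac12))\,ds>1/5$, so $|\mathbf b|_2\le5$.

Each channel drives its own \emph{ring} $y=(y[0],\dots,y[P-1])\in(\real^m)^P$:
\[
dy=\big((\Omega-I/H)\otimes I_m\big)y\,dt+(\mathbf b\otimes u)\,dt+\sigma\,dW .
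\]
Here and below, different equations use independent components of $W$. Let $\mathfrak n$ be the stationary solution with $u=0$, and start from $y_0=\mathfrak n_0$. Over one period, $y-\mathfrak n$ is multiplied by $\rho\Pi$ and receives $u$ in cell $0$. Hence, for $1\le j\le H$,
\begin{equation}\label{tap}
\rho^{1-j}y_t[j-1]=u_{t-j}+\sum_{i\ge1}\rho^{iP}u_{t-j-iP}+\rho^{1-j}\mathfrak n_t[j-1],\qquad\rho^{1-j}<3 .
\end{equation}
To \emph{read} $u_{t-j}$ means to use the left-hand side, which is a linear function of the state.

\emph{Multipliers.} Let $g_t$ be a linear combination of values of other channels, delayed by $1$ to $H$ steps. A \emph{multiplier with input $g$} is a channel whose $v_t$ is obtained by reading all terms of $(1-\eta)u_{t-1}+g_t$. Thus $v_t=(1-\eta)u_{t-1}+g_t+f_t$, where $f_t$ collects the errors in \eqref{tap}. Put $d_t=v_t-u_{t-1}$ and $o_t=u_t-u_{t-1}$. Then
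\begin{equation}\label{mult}
u_t=(1-\eta e_t)u_{t-1}+e_t(g_t+f_t),\qquad d_t=g_t+f_t-\eta u_{t-1},\qquad o_t=e_td_t .
\end{equation}

\emph{Modules.} We build a separate module for each $\Gamma_j$, and omit the index $j$. The module has a stationary \emph{source} $d\xi=-\xi\,dt+\sqrt2\,dW$ in $\real^m$, and a channel $u^0_t=\xi_{\ell(t)}$ that samples it.

For each monomial $e_{t-j_1}\cdots e_{t-j_h}$ of $\Gamma$, with $L\ge j_1>\dots>j_h\ge1$, add a chain of $h$ multipliers. With $j_0=L+1$ and $o^0=u^0$, the $i$-th one has input
\[
g^i_t=o^{i-1}_{t-(j_{i-1}-j_i)} .
\]
By \eqref{mult}, for $t>L$,
\begin{equation}\label{chain}
o^i_{t-j_i}=e_{t-j_i}\Big(o^{i-1}_{t-j_{i-1}}+(d^i-g^i)_{t-j_i}\Big).
\end{equation}
Finally add an \emph{output multiplier}. Its input is the sum, over all monomials, of the coefficient times $o^h_{t-j_h}$. For the constant monomial, $h=0$. All delays used lie in $\{1,\dots,H\}$. In each multiplier, the absolute coefficients of the values read sum to at most $3C$.

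\subsection{Error Bounds for Arbitrary Event Sequences}
In this subsection $(e_t)$ is any random sequence with $e_0=1$ and gaps at most $k$. It may depend on the noise in any way. Fix a horizon $T$. For a sequence $Y$ of random vectors, define the seminorms
\[
\Ns(Y)=\sup_{t\le T}\big\|\,|Y_t|_2\big\|_{L^p},\qquad
\As(Y)=\sup_{t\le T}\ \sup_a\ \Big\|\sup_{|c_j|\le a_j}\Big|\sum_{j\ge0}c_jY_{t-j}\Big|_2\Big\|_{L^p}.
\]
Here $a$ ranges over deterministic sequences with $0\le a_j\le\eta$ and $\sum_ja_j\le1$, and the $c_j$ are scalars. We have $\eta\Ns\le\As\le\Ns$. Neither seminorm increases under a delay, or when each $Y_t$ is multiplied by a random scalar in $[-1,1]$.

\begin{lemma}\label{lem_source}
Every source satisfies $\As(\xi)\le6$.
\end{lemma}
\begin{proof}
Fix $t$ and $a$. Put $Y=\sup_{|c_j|\le a_j}|\sum_jc_j\xi_{t-j}|_2$ and $S=\sum_ja_j\xi_{t-j}\xi_{t-j}^\top$. By Cauchy--Schwarz, $Y^2\le\|S\|$. The coordinates of $\xi$ are independent, with autocovariance $\exp(-|j|)$ at lag $j$. Therefore each entry of $S$ has variance at most
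\[
2\sum_{j,j'}a_ja_{j'}\exp(-2|j-j'|)\le3\eta .
\]
Since $\|\E S\|\le1$, bounding $\|S-\E S\|$ by the Frobenius norm gives $\E Y^2\le1+\sqrt{3m^2\eta}<4$.

The variable $Y$ is a $\sqrt\eta$-Lipschitz function of $(\xi_{t-j})_{j\geq0}$ in the Euclidean norm, because $\sum_ja_j^2\le\eta$. The covariance operator of this sequence has norm at most $\sum_{j\in\mathbb Z}\exp(-|j|)<4$. So $Y$ is a $2\sqrt\eta$-Lipschitz function of independent standard Gaussians. Gaussian concentration \cite[Theorem 5.6]{blm} gives $\pr(|Y-\E Y|>z)\le2\exp(-z^2/(8\eta))$, and hence $\|Y-\E Y\|_{L^p}\le4\sqrt{p\eta}\le4$.
\end{proof}

Let $\mathsf s$ be the largest $\As(\xi)$ over the sources. Let $\mathsf r$ be the largest $\Ns(\mathfrak n[j])$ over the cells of all rings.

\begin{lemma}\label{lem_err}
There are $c_1=c_1(k,D,C)$ and a choice $P=O(H\log(1/\eta))$ such that every channel satisfies $\eta\Ns(u)\le c_1(\mathsf s+\mathsf r)$ and every multiplier satisfies $\Ns(d-g)\le c_1(\mathsf s+\mathsf r)$. This holds for arbitrary sequences $\xi$ and $\mathfrak n$, Gaussian or not.
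\end{lemma}
\begin{proof}
We may assume that $\mathsf s$ and $\mathsf r$ are finite. Let $\mathsf f$ be the largest $\Ns(f)$ over the multipliers. It is finite, since only finitely many steps are involved. As $u^0_t$ is one of $\xi_t,\dots,\xi_{t-k+1}$, we have $\As(u^0)\le k\mathsf s$.

Any $j$ consecutive non-negative times contain at least $\lfloor j/k\rfloor$ events. So the first equation in \eqref{mult} gives
\[
\eta u_t=\sum_{j=0}^tc_j(g+f)_{t-j},\qquad 0\le c_j\le\eta(1-\eta)^{\lfloor j/k\rfloor}.
\]
The weights $a_j=(\eta/k)(1-\eta)^{\lfloor j/k\rfloor}$ are admissible. Together with the other two equations in \eqref{mult}, this yields
\[
\eta\Ns(u)\le k(\As(g)+\mathsf f),\quad
\Ns(d-g)\le(k+1)(\As(g)+\mathsf f),\quad
\As(o)\le(k+2)(\As(g)+\mathsf f).
\]
Apply these bounds along the chains, which have length at most $D$, and then to the output multipliers. We obtain $c_2=c_2(k,D,C)\geq1$, independent of $P$, such that all $\eta\Ns(u)$ and all $\Ns(d-g)$ are at most $c_2(\mathsf s+\mathsf f)$.

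By \eqref{tap},
\[
\mathsf f\le3C\Big(\frac{\rho^P}{1-\rho^P}\cdot\frac{c_2(\mathsf s+\mathsf f)}{\eta}+3\mathsf r\Big).
\]
Take the least odd $P\ge H$ with $3Cc_2\rho^P/(1-\rho^P)\le\eta/2$. Then $\mathsf f\le\mathsf s+18C\mathsf r$, and $c_1=18Cc_2$ works.
\end{proof}

A standard Gaussian vector in $\real^m$ has a Euclidean norm whose $L^p$ norm is at most $\sqrt{mp}$. The entries of $\mathfrak n_t$ have variance $\sigma^2H/2$, so in our system $\mathsf r\le1$. Also $\mathsf s\le6$, by Lemma \ref{lem_source}. Let $v^{(j)}$ and $d^{(j)}$ belong to the output multiplier of module $j$. Iterating \eqref{chain} and applying Lemma \ref{lem_err} gives, for every $t>L$,
\begin{equation}\label{out}
\Big\|\,\big|d^{(j)}_t-\Gamma_j(e_{t-1},\dots,e_{t-L})\,\xi^j_{\ell(t-L-1)}\big|_2\Big\|_{L^p}\le7(CD+1)c_1 .
\end{equation}

\subsection{Closing the Loop}
\begin{proof}[Proof of Proposition \ref{prop_main}]
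Add a stationary scalar process $d\beta=-\lambda\beta\,dt+dZ$. For each module, add a stationary process $d\psi^j=-\psi^j\,dt+\sigma\,dW$ in $\real^m$. Let $\chi$ collect all rings, all sources and $\beta$. We take as the state of the loop
\begin{equation}\label{coords}
\zeta=(\kappa\chi,\ z^1,\dots,z^J),\qquad z^j=v^{(j)}+\nu\beta\one+\psi^j ,
\end{equation}
with $\kappa>0$ chosen below. Each $v^{(j)}$ is a linear function of $\chi$. So \eqref{coords} is an invertible linear change of the coordinates $(\chi,\psi)$, and the system has the form \eqref{sde}. Let the events be generated by \eqref{trig}. The preceding estimates hold whatever the values of $\kappa$ and $\epsilon$.

\emph{Item 2.} The output multiplier holds the value $v^{(j)}_{\ell(t-1)}$ at time $t-1$. Therefore
\[
z^j_t-z^j_{\ell(t-1)}=d^{(j)}_t+\nu(Z_t-Z_{\ell(t-1)})\one-\nu\lambda\one\int_{\ell(t-1)}^t\beta(s)\,ds+\psi^j_t-\psi^j_{\ell(t-1)} .
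\]
The Euclidean norm of the integral term has $L^p$ norm at most $\nu\lambda\sqrt m\,k\sqrt{p/(2\lambda)}\le k$. That of the difference of the $\psi^j$ has $L^p$ norm at most $k+1$, since $\Ns(\psi^j)\le1$. With \eqref{out}, this proves \eqref{blocks}, where
\[
\big\|\,|\Delta^j_t|_2\big\|_{L^p}\le c_0/2,\qquad c_0:=14(CD+1)c_1+4k+2 .
\]

By Lemma \ref{lem_err} and the ring equation, $\Ns(\chi)\le N_\chi$ for an explicit bound $N_\chi=\poly(L,J,m,q,\nu)$ that does not depend on $T$. Choose $\kappa=1/((k+1)N_\chi)$. Then $\Delta^0_t=\kappa(\chi_t-\chi_{\ell(t-1)})$ satisfies $\|\,|\Delta^0_t|_2\|_{L^p}\le1$. Markov's inequality and a union bound give a failure probability of at most $(J+1)2^{-p}\le2^{-q}$.

\emph{Item 1.} Each module has at most $2+DN_\Gamma$ channels, and each ring has dimension $mP$. This gives the bound on $n$. Since $N_\Gamma\le(L+1)^D$, the dimension is polynomial.

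The change of coordinates \eqref{coords} and its inverse have polynomial norms, so it suffices to verify the remaining bounds in the coordinates $(\chi,\psi)$. There, $A$ is normal, has bounded norm, and has eigenvalues with real parts $-1/H$, $-1$ and $-\lambda$. The matrices $B_w$ and $\Sigma$ are diagonal, with entries between $1/\poly$ and $2$. The norms of $B$ and $K$ are polynomial. This also shows that $A$ stays Hurwitz and $B_w$ stays invertible under inverse-polynomial perturbations. All entries are given by explicit formulas that can be evaluated to any precision in polynomial time.

It remains to bound $\sum_j\|M^j\|$. Consider $x_{t+1}=Mx_t+w_{t+1}$ with $x_0=0$ and arbitrary deterministic $w_t$ satisfying $|w_t|_\infty\le1$. This is our system with $e_t\equiv1$ and with the Gaussian increments replaced by $w_t$. The sources and ring disturbances then satisfy $\mathsf s\le2\sqrt m$ and $\mathsf r\le2H\sqrt m$. By Lemma \ref{lem_err}, all channels are bounded by a polynomial, uniformly in time. So are all states, because the open-loop decay rates are inverse-polynomial. Choosing the signs of the entries of $w_t$ shows that $\sum_j\sum_{i'}|(M^j)_{ii'}|$ is polynomially bounded for every row $i$. Hence $\sum_j\|M^j\|$ is polynomially bounded, and in particular $M$ is Schur.
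\end{proof}

\section{Conclusion and Future Work}
In unrestricted dimension, stable stochastic linear loops with Lebesgue sampling can approximate any Bernoulli process by their traffic. Separating an average interevent time near $1$ from one near $k$ is PSPACE-complete for polynomially conditioned loops, and Markov models of the traffic can require $2^{n^{1/4}}$ states. Unless $\mathrm P=\mathrm{PSPACE}$, a polynomial-time method with uniformly non-trivial bounds must therefore use structure beyond linearity, stability and non-degenerate noise.

These are worst-case statements, and our loops have many states and many inputs. The results do not address a fixed dimension or a fixed discount factor. It remains open whether hardness persists with a single input, or when $A$ and $BK$ are both symmetric.

\section*{Appendix}
\begin{proof}[\textbf{Proof of Lemma \ref{lem_erg}}]
We use the following form of Harris' theorem \cite[Theorems 1.2 and 1.3]{hm}. Let a Markov kernel $\mathcal P$ and a function $V\geq0$ satisfy $\mathcal PV\le\gamma V+c$, with $\gamma<1$. Suppose that $\mathcal P(x,\cdot)\ge\alpha\,\mathfrak m$ on $\{V\le R\}$, for a probability measure $\mathfrak m$, some $\alpha\in(0,1)$ and some $R>2c/(1-\gamma)$. Then $\mathcal P$ has a unique invariant law. Moreover, for $\gamma_0\in(\gamma+2c/R,1)$ and $\beta=\alpha/(2c)$, it contracts the distance $\int(1+\beta V)\,d|\mu_1-\mu_2|$ by the factor
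\[
\max\{1-\alpha/2,\ (2+R\beta\gamma_0)/(2+R\beta)\}.
\]

Take $V(x)=\sum_{j\ge0}|M^jx|_2$. This is a norm with $|x|_2\le V(x)\le\Lambda|x|_2$, and $V(Mx)=V(x)-|x|_2\le(1-1/\Lambda)V(x)$. By \eqref{disc},
\[
X_{i+1}=MX_i+F(x_{t_{i+1}-1}-X_i)+w_{t_{i+1}} .
\]
The middle term has norm at most $\Lambda\sqrt n\,\epsilon$, and the last is one of the next $k$ noise vectors. So the drift condition holds with $\gamma=1-1/\Lambda$ and $c=\Lambda(\Lambda\sqrt n\,\epsilon+k\sqrt{n\Lambda})$.

Let $R=8c\Lambda$, and let $\mathfrak m$ be uniform on the cube $[R+\epsilon+1,R+\epsilon+2]\times[0,1]^{n-1}$. If $V(x)\le R$ and $Mx+w_1$ lies in this cube, an event occurs at time $1$. The density of $Mx+w_1$ on the cube is at least some $\alpha=2^{-\poly(\Lambda)}$, which gives the minorization. With $\gamma_0=1-1/(2\Lambda)$, the contraction factor is at most $1-\alpha/(3\Lambda)$. The invariant law satisfies $\int V\,d\pi\le c\Lambda$, so its weighted distance from the point mass at $0$ is at most $2+\Lambda$. This proves the convergence statements.

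The moment bound follows from $x_{t+1}=Mx_t+G(x_{\ell(t)}-x_t)+w_{t+1}$, using \eqref{disc} and $\|G\|\le2\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem_prec}}]
By Lemma \ref{lem_erg}, there is $I=2^{\poly(\Lambda,q)}$ such that $|\E\tau_I-\bar\tau|\le2^{-q-2}$ for every $2\Lambda$-conditioned loop started at $0$. The value $\tau_I$ is determined by the first $T=k(I+1)$ steps.

Compare \eqref{disc} with a recursion $\tilde x_t$, also started at $0$, in which $F,G,\Sigma,\epsilon$ are changed by at most $\delta$. In addition, allow an error of norm at most $\delta$ to be added to each new state. Suppose that up to time $t$ the events agree, the states are within $\delta$, and $|x_s|_2\le\delta^{-1/2}$ for all $s\le t$.

Before the error is added, the two next states are Gaussian. Their means are within $\poly(\Lambda)\delta^{1/2}$ and their covariances are within $\delta$. Since $\Sigma\succeq I_n/\Lambda$, they can be coupled to coincide except with probability $\poly(\Lambda)\delta^{1/2}$. The two triggering decisions can then differ only if $|x_{t+1}-x_{\ell(t)}|_\star$ is within $3\delta$ of $\epsilon$. This shell has volume at most $2^{\poly(\Lambda)}\delta$, and the Gaussian density is at most $2^{\poly(\Lambda)}$. Finally, $\pr(|x_{t+1}|_2>\delta^{-1/2})\le\poly(\Lambda)\delta^{1/2}$ by Lemma \ref{lem_erg}.

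So the event sequences agree for $T$ steps except with probability $T2^{\poly(\Lambda)}\delta^{1/2}$. This is at most $2^{-q-3}/k$ for some $\delta=2^{-\poly(\Lambda,q)}$.

For item 1, the matrices $F,G,\Sigma$ depend on the data with local Lipschitz constant $2^{\poly(\Lambda)}$. Moreover, expanding powers of the perturbed matrix $\tilde M$ gives
\[
\sum_j\|\tilde M^j\|\le\frac{\Lambda}{1-\Lambda\|\tilde M-M\|}.
\]
The new loop is thus $2\Lambda$-conditioned, and the coupling bounds the change in $\bar\tau$.

For item 2, simulate \eqref{disc} in fixed-point arithmetic with polynomially many bits, aborting on overflow. Generate each Gaussian variable from fair bits by inverting its distribution function. Outside a tail event whose probability can be made smaller than $\delta$ per step, this is a recursion of the kind just considered. We obtain a probabilistic machine that uses polynomial space, runs for $2^{\poly}$ steps, and has expected output within $2^{-q-1}$ of $\bar\tau$.

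This expectation is determined by a $2^{\poly}$-th power of the machine's transition matrix, whose entries are computable in polynomial time. As in Savitch's theorem \cite{savitch}, entries of the power can be computed by recursive squaring, with polynomial recursion depth. Each level multiplies the error in the maximum row-sum norm by at most $3$ and adds a rounding error. Polynomially many bits per level therefore suffice.
\end{proof}

\begin{thebibliography}{99}
\bibitem{astrom} K. J. \AA str\"om and B. M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' \emph{IEEE Conf. Decision and Control}, 2002.
\bibitem{heemels} W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, 58(4), 2013.
\bibitem{postoyan} R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels, ``Explaining the `mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems,'' \emph{IEEE Trans. Autom. Control}, 68(2), 2023.
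\bibitem{rajan} A. Rajan and P. Tallapragada, ``Asymptotic behavior of inter-event times in planar systems under event-triggered control,'' arXiv:2201.02090.
\bibitem{demirel} B. Demirel, V. Gupta, D. E. Quevedo, and M. Johansson, ``On the trade-off between communication and control cost in event-triggered dead-beat control,'' \emph{IEEE Trans. Autom. Control}, 62(6), 2017.
\bibitem{chaos} G. de A. Gleizer and M. Mazo Jr., ``Chaos and order in event-triggered control,'' arXiv:2201.04462.
\bibitem{chen} T. Chen, H. Wang, and W. Hu, ``Traffic characterization of event-triggered control systems: A geometric-algebraic perspective,'' arXiv:2606.00492.
\bibitem{kolarijani} A. Sharifi Kolarijani and M. Mazo Jr., ``Formal traffic characterization of LTI event-triggered control systems,'' \emph{IEEE Trans. Control Netw. Syst.}, 5(1), 2018.
\bibitem{saist} G. de A. Gleizer and M. Mazo Jr., ``Computing the average inter-sample time of event-triggered control using quantitative automata,'' arXiv:2109.14391.
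\bibitem{dlm21} G. Delimpaltadakis, L. Laurenti, and M. Mazo Jr., ``Abstracting the sampling behaviour of stochastic linear periodic event-triggered control systems,'' arXiv:2103.13839.
\bibitem{dlm24} G. Delimpaltadakis, L. Laurenti, and M. Mazo Jr., ``Formal analysis of the sampling behavior of stochastic event-triggered control,'' \emph{IEEE Trans. Autom. Control}, 69(7), 2024.
\bibitem{infotheory} G. Delimpaltadakis and G. Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977.
\bibitem{bgr} M. Braverman, A. Grigo, and C. Rojas, ``Noise vs computational intractability in dynamics,'' arXiv:1201.0488.
\bibitem{brs} M. Braverman, C. Rojas, and J. Schneider, ``Tight space-noise tradeoffs in computing the ergodic measure,'' arXiv:1508.05372.
\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, ``Complexity of stability and controllability of elementary hybrid systems,'' \emph{Automatica}, 35(3), 1999.
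\bibitem{joshi} N. Joshi et al., ``A theory of learning with autoregressive chain of thought,'' \emph{Conf. Learning Theory}, 2025.
\bibitem{meister} D. Meister, F. Aurzada, M. A. Lifshits, and F. Allg\"ower, ``Time- versus event-triggered consensus of a single-integrator multi-agent system,'' \emph{Nonlinear Analysis: Hybrid Systems}, 2024.
\bibitem{ornstein} D. S. Ornstein, \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.
\bibitem{shields} P. C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{hm} M. Hairer and J. C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' arXiv:0810.2777.
\bibitem{savitch} W. J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Comput. Syst. Sci.}, 4(2), 1970.
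\end{thebibliography}
\end{document}
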